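# The Cost of Many States in Restarted Bayesian Online Change-point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online change-point detection in a stream over $O$ symbols, with unknown laws before and after the change. Alami, Mahfoud and Moulines apply the Restarted Bayesian Online Change-point Detector (`R-BOCPD`) to such streams in order to monitor a Markov decision process with $O$ states. We ask how its delay depends on $O$, and whether another prior or other weights can improve this dependence.

We answer up to absolute constants, for a change of squared Hellinger size $\Delta$ that follows a polynomially long stationary period. We assume that the forecaster has learned the old law by then. With weights at most one, the optimal delay is $O\log(1/\Delta)/\Delta$. With arbitrary weights it is $O/\Delta$, so no prior gives a delay sublinear in $O$. If the marginal likelihood may be replaced by any function of the counts, it is $O/(\Delta\log O)$. These lower bounds hold even when the change affects only two symbols. In contrast, letting each new forecaster inherit pseudo-counts from the past gives delay $\sqrt{O\log(n/\delta)}/\Delta$, where $n$ is the length of the stationary period and $\delta$ is the false-alarm probability. This is optimal among all detectors.

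## 1 Introduction

An agent in a piecewise stationary Markov decision process (MDP) must notice when its transition probabilities change. During a stationary period, the successors of a state-action pair form an i.i.d. stream over the $O$ states. Alami et al. (2023) extend `R-BOCPD` to such streams. A new Laplace forecaster starts at every step, and the agent restarts when one of them, suitably weighted, overtakes the oldest one.

Their optimality statement keeps $O$ fixed and lets the false-alarm probability tend to zero. In reinforcement learning, however, the number of states is often the large parameter. A new forecaster must learn $O$ probabilities, whereas testing a known distribution takes only about $\sqrt O$ observations. One might hope to close this gap with a sparse or hierarchical prior, or with weights that refund the cost of learning. We ask whether any such choice works.

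**Key Contributions.**

1. We prove that the delay is at least linear in $O$ for all weights and every prior that learns the pre-change law. The same holds for the generalized likelihood ratio (GLR) rule with any thresholds.
2. We prove that arbitrary segment costs gain a factor $\log O$ and no more. The obstruction is entropy estimation.
3. We match each lower bound with an explicit rule.
4. We show that warm-starting the forecasters removes the obstruction and gives the minimax delay, without knowledge of the size of the change.

## 2 Related work

### 2.1 Online change-point detection

Bayesian online detection is due to Adams and MacKay (2007) and Fearnhead and Liu (2007). Alami et al. (2020) introduced the restarted version for Bernoulli streams. Other guarantees with unknown pre- and post-change laws include Maillard (2019) and Saha and Ramdas (2026). Comparing the cost of one segment with that of two is also the basis of penalized segmentation (Killick et al., 2012).

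### 2.2 Testing on large alphabets

Testing identity at total variation distance $\varepsilon$ takes about $\sqrt O/\varepsilon^2$ observations, with the lower bound due to Paninski (2008). Diakonikolas et al. (2018) found the rate $(\sqrt{O\log(1/\delta)}+\log(1/\delta))/\varepsilon^2$ at error probability $\delta$. Daskalakis et al. (2018) treated Hellinger distance at constant confidence.

Particular likelihood statistics are known to behave poorly on large alphabets, in classification (Kelly et al., 2013) and in offline change-point detection (Wang et al., 2018). We know of no earlier lower bound that covers all priors and thresholds, or all segment costs.

### 2.3 Universal coding and entropy estimation

Our bound for weights at most one is a sequential form of the redundancy bound of Rissanen (1984). Redundancy alone does not handle arbitrary weights, since they can cancel it.

Estimating entropy to accuracy $\Delta$ requires about $O/(\Delta\log O)$ observations (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). We borrow moment matching and polynomial approximation from this work, and our optimal cost corrects an estimator of Grassberger (1988). The new ingredients are the reduction from restart rules, an instance that is hard for all window lengths at once, and a coupling that denies Bayesian costs the logarithmic gain.

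## 3 Problem Formulation

**Observations.** The variables $x_1,x_2,\dots\in\{1,\dots,O\}$ are independent. Under $\mathbb P_\theta$ they all have law $\theta$. Under $\mathbb P_{\theta,\theta',c}$ they have law $\theta$ before time $c$ and law $\theta'$ from time $c$ on. Time $1$ is the last restart.

We write $\Sigma_{s:t}\in\mathbb N^O$ for the counts of $x_{s:t}$, $\hat\mu$ for empirical frequencies, and $P_\theta(x)=\prod_i\theta_{x_i}$. The size of a change is
$$H^2(\theta,\theta')=\sum_o\big(\sqrt{\theta_o}-\sqrt{\theta'_o}\big)^2 .$$
The letter $C$ denotes absolute constants, which may differ between occurrences. We set $|y|=\sum_o y_o$ and $0\log0=0$.

**False alarms and delay.** A detector is a stopping time $\tau$. It is *$\delta$-safe* if $\mathbb P_\theta(\tau<\infty)\le\delta$ for every $\theta$. Given $n,\Delta,\delta$, its delay $\mathfrak D(\tau)$ is the least $d$ such that
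$$\mathbb P_{\theta,\theta',c}(\tau<c+d)\ge1-\delta\quad\text{whenever } 2n<c\le3n\text{ and }H^2(\theta,\theta')\ge\Delta .$$

**Restart rules.** A *cost* is any function $L:\mathbb N^O\to\mathbb R$, applied to a sequence through its counts. Fix deterministic weights $\eta_{s,t}\ge0$. A pair $(s,t)$ with $2\le s\le t$ *fires* if
$$\log\eta_{s,t}+L(x_{1:t})-L(x_{1:s-1})-L(x_{s:t})>0. \tag{1}$$
The *restart rule* stops at the first $t$ at which some pair fires.

The cost is *Bayesian* if $e^{-L(x)}=\int P_u(x)\,d\pi(u)$ for a prior $\pi$. `R-BOCPD` is the rule (1) with the uniform prior and weights below one. The cost is *concave* if $2L(y)\ge L(y+z)+L(y-z)$ whenever $y,y\pm z\in\mathbb N^O$ and $|z|=0$. Bayesian costs are concave by Cauchy–Schwarz. The GLR cost $-\log\max_uP_u(x)$ is concave as a minimum of linear functions.

**Settled costs.** A cost defines the forecast $q(o\mid x)=e^{L(x)-L(xo)}$. Put $\zeta=O^{-40}$. We call $L$ *settled at $n$* if
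$$|q(o\mid x)-\hat\mu_o(x)|\le\zeta$$
for every $x$ of length between $n$ and $4n$ and every $o$ with $\hat\mu_o(x)\ge\zeta$. This says that the oldest forecaster has learned the stream. It does not restrict $L$ on shorter sequences.

For large $O$ and $n\ge O^{100}$, every prior with density at least $\exp(-O^{19})$ relative to the uniform prior gives a settled cost. The GLR cost and all costs in Theorem 2 are also settled (Lemma 1).

## 4 Restarting on Large Alphabets

We first bound the delay of every restart rule from below, then match these bounds, and finally modify the algorithm to escape them.

### 4.1 Lower bounds on the detection delay

**Theorem 1 (Lower bounds for restart rules).** There are absolute constants $O_0,\Delta_0,C>0$ with the following property. Let $O\ge O_0$, $1/O\le\Delta\le\Delta_0$ and $n\ge O^{100}$. Let $\tau$ be a $\frac12$-safe restart rule whose cost is settled at $n$.

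Then there are $c\in(2n,3n]$ and laws $\theta,\theta'$ that differ on only two symbols, with $\Delta\le H^2(\theta,\theta')\le \mathrm{KL}(\theta'\|\theta)\le4\Delta$, such that
$$\mathbb P_{\theta,\theta',c}(c\le\tau<c+d)\le1/O .$$
Here one may take

1. $d\ge O\log(1/\Delta)/(C\Delta)$ if the cost is Bayesian and all weights are at most one;
2. $d\ge O/(C\Delta)$ if the cost is concave, and in particular if it is Bayesian;
3. $d\ge O/(C\Delta\log O)$ for any cost.

The cost and the weights may depend on $O$, $\Delta$ and $n$.

**Discussion (The role of entropy).** The intuition is as follows. After a long stationary period, (1) essentially reads
$$\log\eta_{s,t}-L(x_{s:t})>\log P_\theta(x_{s:t}).$$
On a window of length $M$, the right side is about $-M$ times the entropy of $\theta$. The left side sees only the window. To stay below the right side without a change and to exceed it after one, the left side must estimate the entropy to accuracy $\Delta$ from the window alone. Rare symbols make this hard even when their probabilities never change.

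### 4.2 Performance guarantees for restart rules

For $\phi:\mathbb N\to\mathbb R$, put $L_\phi(y)=|y|\log|y|-\sum_o\phi(y_o)$. The GLR cost corresponds to $\phi(j)=j\log j$. With $\psi$ the digamma function and $K=\lceil\frac14\log_2O\rceil$, define
$$\phi_K(j)=j\,\psi(j+1)-1+(-1)^j\sum_{k=0}^{K-1}\frac{\binom kj}{(k+1)(k+2)} . \tag{2}$$

**Theorem 2 (Matching restart rules).** Let $O\ge2$ and $\delta\le1/4$. Each rule below is $\delta$-safe for explicit weights that depend only on $s,t,O,\delta$.

Let $0<\Delta\le H^2(\theta,\theta')$ and $b=\log(c/\delta)$. Then $\mathbb P_{\theta,\theta',c}(\tau<c+d)\ge1-\delta$ whenever $c>d$, where

1. $d=\lceil C(O\log(4/\Delta)+b)/\Delta\rceil$ for `R-BOCPD` with $\eta_{s,t}=\delta\,2^{-O}t^{-3}$;
2. $d=\lceil C(O+b)/\Delta\rceil$ for the Dirichlet$(\frac12,\dots,\frac12)$ prior of Krichevsky and Trofimov (1981);
3. $d=\lceil C(O/\log O+O^{3/4}\sqrt b+b)/\Delta\rceil$ for the cost $L_{\phi_K}$.

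**Discussion (Oscillation).** The alternating term in (2) destroys concavity. By Theorem 1, every settled cost that gains the factor $\log O$ must lose concavity, so it cannot come from a prior.

### 4.3 The warm-started strategy

In (1), a new forecaster knows nothing about the past. We instead give it $\alpha$ pseudo-observations, distributed according to the current Laplace forecast. This is a Dirichlet Bayes factor in the sense of Good (1967), with old data discounted as in the power priors of Ibrahim and Chen (2000).

> **Algorithm 1: Warm-started `R-BOCPD`.** Input: $\delta$.
>
> For $s\ge2$, let $q^s_o=\dfrac{\Sigma_{o,1:s-1}+1}{s-1+O}$. At each time $t$:
>
> 1. For each $s\in[2,t]$ and each $\alpha\in\{1,2,4,\dots\}$ with $\alpha\le t$, compute
> $$B_{s,t,\alpha}=\prod_{i=s}^t\frac{\Sigma_{x_i,s:i-1}+\alpha q^s_{x_i}}{i-s+\alpha}\ \Big/\ \prod_{i=s}^t\frac{\Sigma_{x_i,1:i-1}+1}{i-1+O}.$$
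> 2. Restart if $\eta_{s,t}B_{s,t,\alpha}>1$ for some $(s,\alpha)$, where $\eta_{s,t}=\delta^2t^{-8}e^{-O(t-s+1)/(s-1)}$.

The denominator is the oldest forecaster of `R-BOCPD`, unchanged. The weights are still below one.

**Theorem 3 (False-alarm rate and detection delay).** For $O\ge2$ and $\delta\le1/4$, Algorithm 1 is $\delta$-safe. Let $0<\Delta\le H^2(\theta,\theta')$ and $b=\log(c/\delta)$. If $c\ge C(O+b)^2/\Delta^2$, then with probability at least $1-\delta$,
$$\tau<c+C\,\frac{\sqrt{Ob}+b}{\Delta}.$$

**Proposition 1 (Lower bound for all detectors).** Let $O\ge O_0$, $1/O\le\Delta\le1/4$, $n\ge O^{100}$, $\delta\le1/4$ and $\log(n/\delta)\le O$. Every $\delta$-safe detector has $\mathfrak D(\tau)\ge\sqrt{O\log(n/\delta)}/(C\Delta)$.

A $\delta$-safe detector stops before $c$ with probability at most $\delta$. The preceding statements therefore combine as follows.

**Corollary 1 (Optimal delays).** Let $O\ge O_0$, $1/O\le\Delta\le\Delta_0$, $n\ge O^{100}$, $\delta\le1/4$ and $\log(n/\delta)\le O^{1/4}$. Up to absolute constants, the least delay of a $\delta$-safe detector in each class is given below. Costs in the first three rows are settled at $n$.

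| Class | Optimal delay | Attained by |
|---|---|---|
| Any prior, weights at most one | $O\log(1/\Delta)/\Delta$ | `R-BOCPD` |
| Any prior, any weights | $O/\Delta$ | Krichevsky–Trofimov prior |
| Any cost, any weights | $O/(\Delta\log O)$ | $L_{\phi_K}$ |
| Any detector | $\sqrt{O\log(n/\delta)}/\Delta$ | Algorithm 1 |

**Discussion (Comparison with identity testers).** Identity testing suggests the order $\sqrt O$ in the last row, and Proposition 1 is a standard argument. Theorem 3 shows that a sequential Bayesian forecaster attains it. Amplifying the tester of Daskalakis et al. (2018) gives the larger delay $\sqrt O\,b/\Delta$. The bound of Diakonikolas et al. (2018) has squared total variation in place of $\Delta$, which can be as small as $\Delta^2/4$.

## 5 Discussion & Overall Remarks

The delay of `R-BOCPD` is linear in the number of states because each new segment is scored without reference to the old one. Within the settled class, other priors and weights save at most a factor $\log(1/\Delta)$, and arbitrary costs save a further $\log O$. Keeping about $O/\Delta$ pseudo-observations from the past is enough to reach the optimal delay.

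**Limitations and Future Work.** The exponents $40$ and $100$ are not optimized, and we report no experiments. Theorem 1 does not cover short histories or costs that are not settled, such as priors supported on a low-dimensional family. In an MDP, our delays count visits to the changed state-action pair. We make no claim about regret, which also depends on how often that pair is visited.

## Appendix A. Useful facts

**Poissonization.** Let $y$ be the counts of $M$ independent observations, each drawn from one of two laws, with average law $\bar\theta$. Let $\tilde y_o\sim\mathrm{Poi}(M\bar\theta_o)$ be independent. Condition on the size of each of the two blocks, and use $\mathbb P(\mathrm{Poi}(k)=k)\ge1/(3\sqrt k)$ for $k\ge1$. For $f\ge0$ this gives
$$\mathbb Ef(y)\le9M\,\mathbb E\big[f(\tilde y)\mathbf 1\{|\tilde y|=M\}\big]. \tag{3}$$

**Change of measure.** By Cauchy–Schwarz,
$$\mathbb P'(E)^2\le\big(1+\chi^2(\mathbb P'\|\mathbb P)\big)\,\mathbb P(E). \tag{4}$$

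**Hellinger distance.** We use $H^2\le\mathrm{KL}\le\chi^2$ and, for $0\le\epsilon\le1$,
$$(\sqrt{1+\epsilon}-1)^2+(\sqrt{1-\epsilon}-1)^2\ge\epsilon^2/2. \tag{5}$$

**The uniform prior.** Let $\Pi_j=\binom{j+O-1}{O-1}$ be the number of count vectors with total $j$. The uniform prior has
$$e^{-L(y)}=\frac{\prod_oy_o!}{|y|!\ \Pi_{|y|}}. \tag{6}$$

**Lemma 1 (Settled costs).** Let $O\ge O_0$ and $n\ge O^{100}$. A Bayesian cost is settled at $n$ if its prior dominates $\exp(-O^{19})$ times the uniform prior. This includes the Krichevsky–Trofimov prior. The GLR cost and $L_{\phi_K}$ are also settled at $n$.

*Proof.* Let $x$ have length $i\in[n,4n]$. By (6),
$$L(x)+\log P_{\hat\mu}(x)\le O^{19}+\log\Pi_i\le i\zeta^2 .$$
The posterior $\nu$ satisfies
$$0\le\mathrm{KL}(\nu\|\pi)=L(x)+\log P_{\hat\mu}(x)-i\,\mathbb E_{u\sim\nu}\mathrm{KL}(\hat\mu\|u).$$
Jensen's inequality gives $\mathrm{KL}(\hat\mu\|q(\cdot\mid x))\le\zeta^2$, and Pinsker's inequality concludes. The Krichevsky–Trofimov prior has density at least $e^{-CO\log O}$ relative to the uniform prior.

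For the other two costs, suppose $o$ has count $j\ge i\zeta\ge K$. Then $\phi(j+1)-\phi(j)-1$ equals $\int_j^{j+1}\log r\,dr$ or $\psi(j+1)$, respectively. Both lie in $[\log j,\log(j+1)]$. Hence $q(o\mid x)\in[j/(i+1),(j+1)/i]$, which is within $1/i$ of $j/i$. ∎

## Appendix B. Two pairs of Poisson mixtures

**Lemma 2.** Let $\ell=\lceil51\log_2O\rceil$. There are absolute constants $\gamma\in(0,1]$ and $C$ such that, in each case below, there are random variables $X,X'\in\{0,\dots,\ell^2\}$ with
$$\mathbb EX=\mathbb EX',\qquad \mathbb E[X\log X]\ge\mathbb E[X'\log X']+\gamma,\qquad \mathbb EX^{4/3}+\mathbb EX'^{4/3}\le C .$$
For all $0<u\le u^\star$, the mixtures $N\sim\mathrm{Poi}(uX)$ and $N'\sim\mathrm{Poi}(uX')$ have the stated property.

- **(a)** For $u^\star=1/3$: $N'$ has the law of $N+Z$, where $Z\in\{-1,0,1\}$ and $\mathbb P(Z=1\mid N)=\mathbb P(Z=-1\mid N)\le1/4$.
- **(b)** For $u^\star=1/(4e\ell)$: the total variation distance between $N$ and $N'$ is at most $O^{-51}$.

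*Proof of (a).* Let $X$ be uniform on $\{0,1,2,3\}$. Give $X'$ the probabilities $\frac14+\frac1{300}(-1,4,-5,2)$ on the same points. The means agree, and
$$\mathbb E[X\log X]-\mathbb E[X'\log X']=\tfrac1{300}\log\tfrac{1024}{729}>0 .$$

Put $g_j(\lambda)=\mathbb E(\mathrm{Poi}(\lambda)-j)_+$ and $T_j=\mathbb E(N'-j)_+-\mathbb E(N-j)_+$. Then $T_j=0$ for $j\le0$. For $j\ge1$ we have $g_j''(\lambda)=e^{-\lambda}\lambda^{j-1}/(j-1)!$ and
$$300\,T_j=-g_j(0)+4g_j(u)-5g_j(2u)+2g_j(3u)=\int_0^u\!\!\int_0^u\big[2g_j''(u+r+r')-g_j''(r+r')\big]\,dr\,dr'.$$
Since $2e^{-u}\ge1$, the integrand is nonnegative, so $T_j\ge0$.

Write $p_j=\mathbb P(N=j)$. We have $g_j(\lambda)\le\lambda e^\lambda\,\mathbb P(\mathrm{Poi}(\lambda)=j)$ and $p_j\ge\frac14\mathbb P(\mathrm{Poi}(3u)=j)$. Therefore
$$300\,T_j\le6g_j(3u)\le24e\,p_j,$$
and $T_j\le p_j/4$.

Set $\mathbb P(Z=\pm1\mid N=j)=T_j/p_j$. Then $\mathbb P(N+Z=j)=p_j+T_{j-1}-2T_j+T_{j+1}$. This equals $\mathbb P(N'=j)$, because the second difference of $j\mapsto(i-j)_+$ is $\mathbf 1\{i=j\}$. ∎

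*Proof of (b).* Let $\mathcal X=\{1,4,9,\dots,\ell^2\}\cup\{2,3\}$. Define $w_x$ by the partial fraction expansion
$$\frac1r\prod_{x\in\mathcal X}\Big(1+\frac rx\Big)^{-1}=\sum_{x\in\mathcal X\cup\{0\}}\frac{w_x}{r+x}.$$
Then $w_0=1$, and $|w_x|=\prod_{x'\in\mathcal X\setminus\{x\}}|1-x/x'|^{-1}$ for $x\in\mathcal X$. Expanding at $r=\infty$ gives $\sum_xw_xx^i=0$ for $0\le i\le\ell$.

The identity
$$\prod_{j\le\ell,\ j\ne i}\Big|1-\frac{i^2}{j^2}\Big|=\frac{(\ell-i)!\,(\ell+i)!}{2\,(\ell!)^2}\ge\frac12$$
gives $|w_{i^2}|\le12/|(i^2-2)(i^2-3)|$. Also $|w_2|,|w_3|\le C$, because $\prod_j|1-2/j^2|$ and $\prod_j|1-3/j^2|$ converge to nonzero limits. Hence $\sum_x|w_x|(1+x^{4/3})\le C$.

Next, $x\log x=\int_0^\infty\big(\frac x{1+r}-1+\frac r{r+x}\big)dr$. It follows that
$$\sum_xw_x\,x\log x=\int_0^\infty\prod_{x\in\mathcal X}\Big(1+\frac rx\Big)^{-1}dr\ge\Big(\sum_{x\in\mathcal X}\frac1x\Big)^{-1}\ge0.4 .$$

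The positive and negative parts of $w$ have the same mass, which lies in $[1,C]$. Normalize them to get the laws of $X$ and $X'$. The three moment conditions follow, and the first $\ell$ moments agree. Expanding the Poisson probabilities in powers of $u$ gives
$$\sum_j|\mathbb P(N=j)-\mathbb P(N'=j)|\le\sum_{i>\ell}\frac{(2u\ell^2)^i}{i!}\le\sum_{i>\ell}(2eu\ell)^i\le2^{-\ell}\le O^{-51}.\qquad∎$$

## Appendix C. Derivation of the lower bounds

### C.1 Proof of Theorem 1

We choose a large absolute constant $\Lambda$, then $\Delta_0$ small enough, then $O_0$ large enough. In case 1, put $d=\lceil O\log(1/\Delta)/(\Lambda\Delta)\rceil$. In cases 2 and 3, use Lemma 2(a) and 2(b) respectively, and put $d=\lceil u^\star O/(\Lambda\Delta)\rceil$. In all cases $d\le O^3$. Let $W=O^{16}$.

Call a law *tame* if it gives symbol $4$ probability zero and all its nonzero entries are at least $O^{-18}$. Our pre-change laws will be tame, with $\theta_1=\theta_2=1/4$. The change replaces these two entries by $(1\pm\sqrt{8\Delta})/4$. Thus $\chi^2(\theta'\|\theta)=4\Delta$, and $H^2\ge\Delta$ by (5).

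Following the averaging idea of Lai (1998), we draw $c$ uniformly from $(2n,3n]$, independently of everything else. Pairs $(s,t)$ with $c\le t<c+d$ are indexed by their offsets from $c$. **All probabilities in this proof include the average over $c$.** Write $\mathbb P'=\mathbb P_{\theta,\theta',c}$.

**Step 1: Windows that start long before the change.** Let $A_t$ be the event that $\tau\ge c-W$ and that some $(s,t)$ with $s\le c-W$ fires. It is determined by $x_{1:c-W-1}$ and the counts $\Sigma_{c-W:t}$.

Among $W+1$ draws from $\theta$, replace one by a draw from $\theta'$. The likelihood ratio of the counts is $\sum_o\hat\mu_o\theta'_o/\theta_o$, which has variance $4\Delta/(W+1)$. The total variation distance is therefore at most $W^{-1/2}$. Making at most $d$ such replacements gives
$$\mathbb P'(A_t)\le\mathbb P_\theta(c-W\le\tau\le t)+\frac d{\sqrt W}\le\frac{2W}n+\frac d{\sqrt W}.$$
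Summing over $t$,
$$\mathbb P'\Big(\bigcup_tA_t\Big)\le2O^{-2}. \tag{7}$$

At most $2O^{19}$ pairs remain, namely those with $s>c-W$. For such a pair, let $M=t-s+1\le2W$, and let $m\le\min(M,d)$ be the number of post-change observations in the window. Put $y=\Sigma_{s:t}$ and
$$G(y)=\log\eta_{s,t}-L(y),\qquad E(\theta)=\{G(y)>\langle y,\log\theta\rangle-1\}.$$

**Step 2: Replacing the oldest forecaster by the true law.** For any pre-change law $\theta$, let $\mathcal T=\{\|\hat\mu_{1:c-W}-\theta\|_\infty\le\zeta\}$. By Hoeffding's inequality, $\mathcal T$ fails with probability at most $O^{-50}$.

On $\mathcal T$, all later prefixes up to time $t$ have frequencies within $2\zeta$ of $\theta$. If $\theta_o\ge O^{-19}$, settledness gives $|q(o\mid\cdot)/\theta_o-1|\le3O^{-21}$ at these prefixes. So if the window contains only such symbols,
$$\big|L(x_{1:s-1})-L(x_{1:t})-\langle y,\log\theta\rangle\big|\le1 . \tag{8}$$
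In particular, for our instances, a pair that fires on $\mathcal T$ satisfies $E(\theta)$.

**Step 3: What safety implies.** We claim that for every tame law $\theta$,
$$\mathbb P_\theta(E(\theta))\le O^{-80}. \tag{9}$$
Let $\theta^\circ$ equal $e^{-2/M}\theta$, with the remaining mass on symbol $4$. Let $E^\circ$ be the event that the window lies in the support of $\theta$ and $E(\theta)$ holds. Then $\mathbb P_{\theta^\circ}(E^\circ)=e^{-2}\mathbb P_\theta(E(\theta))$, and on $E^\circ$ we have $G(y)>\langle y,\log\theta^\circ\rangle+1$.

Given $c$, the event $\{\tau\ge s\}\cap\mathcal T$, with $\mathcal T$ defined for $\theta^\circ$, is independent of $E^\circ$. Its $\mathbb P_{\theta^\circ}$-probability is at least $1/4$. When both events hold, $(s,t)$ fires by (8). Hence
$$\mathbb P_\theta(E(\theta))\le4e^2\,\mathbb P_{\theta^\circ}(s\le\tau\le t)\le4e^2M/n,$$
which proves (9).

By (4),
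$$\mathbb P'(E(\theta))\le e^{2m\Delta}\,\mathbb P_\theta(E(\theta))^{1/2}. \tag{10}$$
If $4M\Delta\le\log O$, this is at most $O^{-39}$. From now on assume $4M\Delta>\log O$. We will draw $\theta$ at random, from a law that does not depend on the pair, and bound the average of $\mathbb P'(E(\theta))$ by $O^{-30}$.

**Step 4: Case 1.** Take $k=\lfloor(O-4)/2\rfloor$ pairs of symbols beyond the first four. Give pair $i$ the probabilities $(1\pm\xi_i)/(4k)$, with the $\xi_i$ independent and uniform on $[-\frac12,\frac12]$.

Write $Q=e^{-L}$, a probability on sequences of length $M$. Since $\eta_{s,t}\le1$, the event $E(\theta)$ implies $Q>P_\theta/e$. With $\tilde\theta$ an independent copy of $\theta$, Markov's inequality and Cauchy–Schwarz give
$$\mathbb E\,\mathbb P_\theta(E(\theta))\le\sqrt e\sum_x\sqrt{Q(x)}\ \mathbb E\sqrt{P_\theta(x)}\le\sqrt e\,\Big(\mathbb E\,e^{-MH^2(\theta,\tilde\theta)/2}\Big)^{1/2}.$$
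Here $H^2(\theta,\tilde\theta)\ge\sum_i(\xi_i-\tilde\xi_i)^2/(12k)$. Moreover, $\mathbb Ee^{-r(\xi_1-\tilde\xi_1)^2}\le(1+r/C)^{-1/2}$ for all $r\ge0$. Indeed, the left side is decreasing, has negative slope at $0$, and is at most $\sqrt{\pi/r}$. So (10) gives
$$\mathbb E\,\mathbb P'(E(\theta))\le\exp\big(2m\Delta+\tfrac14-\Xi(M)/8\big),\qquad\Xi(M)=k\log\Big(1+\frac M{Ck}\Big).$$

For small $\Delta_0$ we have $d/(Ck)\ge\Delta^{-1/2}$. Hence $\Xi(d)\ge\frac O6\log\frac1\Delta\ge\frac\Lambda{12}d\Delta$. As $\Xi$ is concave and increasing,
$$\Xi(M)\ge\tfrac\Lambda{12}\Delta\min(M,d)\ge\tfrac\Lambda{48}\max(m\Delta,\log O).$$
For large $\Lambda$, the bound $O^{-30}$ follows.

**Step 5: The instance for cases 2 and 3.** Let $J\le C\log O$ be the least integer with $2^Jd\ge2W$. For $0\le j\le J$, take disjoint groups of $k_j$ symbols beyond the first four, where
$$k_j=\Big\lceil\frac O{8(j+1)^2}\Big\rceil,\qquad a_j=\frac{u^\star}{2^jd}.$$
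A symbol $o$ of group $j$ gets probability $a_jX_o$, where the $X_o$ are independent copies of $X$. Symbol $3$ gets the remaining mass.

Call a group *regular* if the averages of $X_o$, $X_o\log X_o$ and $X_o^{4/3}$ over it are within $\gamma/16$ of their expectations. Define regularity for copies of $X'$ in the same way. Since $k_j\ge O/(C\log^2O)$ and $X,X'\le\ell^2$, Hoeffding's inequality shows that a group is irregular with probability at most $O^{-50}$.

We use the instance only when all groups are regular. Their total mass is then at most $C\Lambda\Delta\le1/4$, so $\theta_3\ge1/4$. Also $a_J\ge O^{-17}$, so $\theta$ is tame.

Fix a pair $(s,t)$, and let $j$ be the least index with $M\le2^jd$. Write $k=k_j$, $a=a_j$, $u=Ma\le u^\star$ and $S=ku$. We claim that
$$S\ge\frac\Lambda{200}\max\Big(\frac{m^2\Delta}M,\ \log O\Big). \tag{11}$$

- If $j=0$, then $S\ge\Lambda M\Delta/16$, which suffices.
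- If $j\ge1$, then $S\ge\frac{Ou^\star}{16(j+1)^2}\ge\frac{\Lambda d\Delta}{32(j+1)^2}$. The middle term exceeds $\Lambda\log O$ for large $O$. Also $m^2\Delta/M\le2^{1-j}d\Delta$ and $2^j/(j+1)^2\ge4/9$.

Let $h=\mathbb E[X\log X]$. Given a regular group $j$, let $N_o\sim\mathrm{Poi}(uX_o)$ be independent. For $|\lambda|\le1/4$,
$$\log\mathbb Ee^{\lambda\langle N,\log X\rangle}=u\sum_oX_o(X_o^\lambda-1)\le u\sum_o\big(\lambda X_o\log X_o+C\lambda^2X_o^{4/3}\big).$$
The same holds for $N'_o\sim\mathrm{Poi}(uX'_o)$. By Chernoff's bound and (11), each of the inequalities
$$\langle N,\log X\rangle\ge S(h-\gamma/4),\qquad\langle N',\log X'\rangle\le S(h-3\gamma/4) \tag{12}$$
fails with probability at most $e^{-S/C}\le O^{-50}$.

**Step 6: Firing forces the counts into a fixed set.** Fix regular values for all groups other than $j$. Let $\bar\theta=\theta+\frac mM(\theta'-\theta)$.

The coordinates of $\bar\theta$ outside group $j$ depend on that group only through the integer $v=\sum_oX_o$. Call this vector of coordinates $\vartheta_v$. Regularity leaves at most $O$ values of $v$. Split the counts as $y=(N,z)$, where $N$ belongs to group $j$, and put
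$$\Psi_v(z)=(M-|z|)\log a+\langle z,\log\vartheta_v\rangle,$$
$$\mathcal B_v=\big\{(N,z):\ |N|+|z|=M,\ \ G(N,z)>\Psi_v(z)+S(h-\gamma/2)\big\}.$$

By (3), at the cost of a factor $9M$, we may take $y_o\sim\mathrm{Poi}(M\bar\theta_o)$ independent and restrict to $|y|=M$. On that event,
$$\langle y,\log\theta\rangle=\Psi_v(z)+\langle N,\log X\rangle-\langle y,\log(\bar\theta/\theta)\rangle .$$
Under the Poisson law, $\mathbb E\,e^{\langle y,\log(\bar\theta/\theta)\rangle}=e^{4m^2\Delta/M}$. The last inner product therefore exceeds $4m^2\Delta/M+50\log O$ with probability at most $O^{-50}$.

For large $\Lambda$, (11) gives $4m^2\Delta/M+50\log O+1\le\gamma S/4$. Together with (12), this shows that $E(\theta)$ implies $y\in\mathcal B_v$, outside an event of probability $2O^{-50}$. Summing over $v$ and dropping the conditions on $X$,
$$\mathbb E\big[\mathbf 1\{\text{group }j\text{ regular}\}\,\mathbb P'(E(\theta))\big]\le9M\Big(2O^{-50}+\sum_v\mathbb P\big((N,z_v)\in\mathcal B_v\big)\Big). \tag{13}$$
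On the right, the $N_o$ are i.i.d. copies of the mixture $\mathrm{Poi}(uX)$. The vector $z_v$ has independent Poisson coordinates with means $M\vartheta_v$, and is independent of $N$.

**Step 7: That set is rare.** First replace $N$ by $N'$. For regular $X'$, let $w=(aX',\vartheta_v)$ and $\tilde\theta=w/|w|$. Since $\mathbb EX=\mathbb EX'$ and $ak\le1$, we have $\big||w|-1\big|\le ak\gamma/8\le1/8$. So $\tilde\theta$ is tame and $M\,\big|\log|w|\big|\le\gamma S/4$.

If $y'=(N',z_v)\in\mathcal B_v$ and the second inequality in (12) holds, then
$$\langle y',\log\tilde\theta\rangle=\Psi_v(z_v)+\langle N',\log X'\rangle-M\log|w|\le\Psi_v(z_v)+S(h-\gamma/2)<G(y').$$
Thus $y'$ lies in $E(\tilde\theta)$. Given $X'$ and $|y'|=M$, the vector $y'$ is multinomial with parameter $\tilde\theta$. By (9),
$$\mathbb P\big((N',z_v)\in\mathcal B_v\big)\le2O^{-50}+O^{-80}\le3O^{-50}. \tag{14}$$

In case 3, the vectors $N$ and $N'$ are at total variation distance at most $kO^{-51}\le O^{-50}$, by Lemma 2(b).

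In case 2, write $N'=N+Z$ coordinatewise, by Lemma 2(a). Given $N$, the $Z_o$ are independent and symmetric, with nonnegative characteristic functions. So $0$ is a mode of $\sum_oZ_o$, and it has probability at least $1/(2k+1)$. If $(N,z_v)\in\mathcal B_v$ and $\sum_oZ_o=0$, concavity of $L$ puts at least one of $(N\pm Z,z_v)$ in $\mathcal B_v$. By symmetry,
$$\mathbb P\big((N,z_v)\in\mathcal B_v\big)\le2(2k+1)\,\mathbb P\big((N',z_v)\in\mathcal B_v\big).$$

In both cases, (14) gives $\mathbb P((N,z_v)\in\mathcal B_v)\le4O^{-49}$. The right side of (13) is therefore at most $O^{-30}$.

**Step 8: Conclusion.** Add (7), the failure probability of $\mathcal T$, and the bounds for the $2O^{19}$ remaining pairs. The average of $\mathbb P'(c\le\tau<c+d)$, with irregular instances counted as zero, is at most $3O^{-2}$. Regular instances have probability at least $1/2$. Hence some fixed $c$ and $\theta$ give probability at most $6O^{-2}\le1/O$. ∎

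### C.2 Proof of Proposition 1

Put $k=\lfloor O/2\rfloor$, $b=\log(n/\delta)$ and $d=\lfloor\sqrt{kb}/(8\Delta)\rfloor\le e^{b/2}$. Let $\theta$ be uniform on $2k$ symbols. By averaging, some $c\in(2n,3n]$ has
$$\mathbb P_\theta(c\le\tau<c+d)\le\delta d/n\le e^{-b/2}.$$

As in Paninski (2008), let $\theta'$ give pair $i$ the probabilities $(1\pm2\sigma_i\sqrt\Delta)/(2k)$, with independent random signs $\sigma_i$. Then $H^2\ge\Delta$ by (5). For $d$ observations, the mixture over signs satisfies
$$1+\chi^2=\mathbb E\Big(1+\frac{4\Delta}k\sum_i\sigma_i\tilde\sigma_i\Big)^d\le e^{8d^2\Delta^2/k}\le e^{b/8}.$$
By (4), some choice of signs gives $\mathbb P_{\theta,\theta',c}(\tau<c+d)\le\delta+e^{-3b/16}<1-\delta$. ∎

## Appendix D. Derivation of the guarantees for restart rules

### D.1 Control of the cost

Call $\phi$ an *$(R,\beta)$-approximation*, where $R\ge1$, if for all $j\in\mathbb N$ and $\lambda\ge0$,
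$$|\phi(j)-j\log j|\le R,\qquad|\mathbb E\,\phi(\mathrm{Poi}(\lambda))-\lambda\log\lambda|\le\beta .$$
The function $j\log j$ is a $(1,1)$-approximation. Indeed, for $N\sim\mathrm{Poi}(\lambda)$, Jensen's inequality gives
$$\lambda\log\lambda\le\mathbb E[N\log N]=\lambda\,\mathbb E\log(N+1)\le\lambda\log\lambda+1 .$$

**Lemma 3.** The function $\phi_K$ is a $(2^K,1/(K+1))$-approximation.

*Proof.* Since $\log j\le\psi(j+1)\le\log(j+1)$, the first two terms of (2) are within $1$ of $j\log j$. The sum in (2) is at most $2^{K-1}$. This proves the first bound.

Let $E_p(\lambda)=\int_1^\infty e^{-\lambda r}r^{-p}dr$ and $N\sim\mathrm{Poi}(\lambda)$. The integral formula for harmonic numbers gives
$$\mathbb E\,\psi(N+1)=\psi(1)+\int_0^1\frac{1-e^{-\lambda r}}r\,dr=\log\lambda+E_1(\lambda).$$
For $j\ge1$ we have $j\psi(j+1)-1=j\psi(j)$. Hence
$$\mathbb E[N\psi(N+1)-1]=\lambda\log\lambda+\lambda E_1(\lambda)-e^{-\lambda}=\lambda\log\lambda-E_2(\lambda).$$

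The Laguerre polynomials satisfy $e^{-\lambda w/(1-w)}=(1-w)\sum_kw^k\mathcal L_k(\lambda)$, and $|\mathcal L_k(\lambda)|\le e^{\lambda/2}$ for $\lambda\ge0$ (Szegő, 1975). Substituting $r=1/(1-w)$ in $E_2$ gives
$$E_2(\lambda)=\sum_{k\ge0}\frac{e^{-\lambda}\mathcal L_k(\lambda)}{(k+1)(k+2)}.$$
Finally, $e^{-\lambda}\mathcal L_k(\lambda)=\mathbb E\big[(-1)^N\binom kN\big]$. So the sum in (2) cancels the first $K$ terms of this series in expectation. The remainder is at most $1/(K+1)$ in absolute value. ∎

**Lemma 4.** Let $\phi$ be an $(R,\beta)$-approximation, and let $y,M,\bar\theta$ be as in (3). Put $D=-L_\phi(y)-\langle y,\log\bar\theta\rangle$. For $r\ge1$,
$$\mathbb P\big(|D|>\beta O+C(R\sqrt{Or}+r)\big)\le36Me^{-r}.$$

*Proof.* Put $\lambda_o=M\bar\theta_o$ and $\mathrm{kl}(j,\lambda)=j\log(j/\lambda)-j+\lambda\ge0$. When $|y|=M$,
$$D=\sum_o\mathrm{kl}(y_o,\lambda_o)+\sum_o\big(\phi(y_o)-y_o\log y_o\big).$$
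For independent Poisson counts, the right side has mean at most $\beta O$ in absolute value. Chernoff's bound gives $\mathbb P(\mathrm{kl}(y_o,\lambda_o)>r')\le2e^{-r'}$ for all $r'>0$. Bernstein's inequality therefore controls the first sum, and Hoeffding's inequality controls the second. Each fails with probability at most $2e^{-r}$. Now apply (3). ∎

### D.2 Proof of Theorem 2

**Step 1: False alarms for $L_\phi$.** Put $r_t=\log(108t^4/\delta)$ and
$$g_t=3\big[\beta O+C(R\sqrt{Or_t}+r_t)\big],$$
with the constant of Lemma 4. Use the weights $\eta_{s,t}=e^{-g_t}$. Let
$$V_{s,t}=L_\phi(x_{1:t})-L_\phi(x_{1:s-1})-L_\phi(x_{s:t}).$$
Under $\mathbb P_\theta$, we have $V_{s,t}=D_{1:s-1}+D_{s:t}-D_{1:t}$. By Lemma 4, the pair fires with probability at most $\delta t^{-3}$. Summing over $2\le s\le t$ shows that the rule is $\delta$-safe.

**Step 2: Delay for $L_\phi$.** Let $d<c$ and $t=c+d-1$. Let $\bar\theta$ be the average law of $x_{1:t}$. Then
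$$V_{c,t}=D_{1:c-1}+D_{c:t}-D_{1:t}+U,\qquad U=\log\frac{P_\theta(x_{1:c-1})P_{\theta'}(x_{c:t})}{P_{\bar\theta}(x_{1:t})}.$$
By independence and the triangle inequality for $H$,
$$\mathbb Ee^{-U/2}\le\exp\Big(-\frac d2\big[H^2(\theta,\bar\theta)+H^2(\theta',\bar\theta)\big]\Big)\le e^{-d\Delta/4}.$$
So with probability at least $1-\delta$,
$$V_{c,t}\ge d\Delta/2-g_t-2r_t . \tag{15}$$
Since $r_t\le Cb$, on this event the pair $(c,t)$ fires once $d\ge C(\beta O+R\sqrt{Ob}+b)/\Delta$.

**Step 3: Cases 2 and 3.** Case 3 follows from Lemma 3, since $2^K\le2O^{1/4}$.

For case 2, take $\phi(j)=j+\log\big(\Gamma(j+\frac12)/\Gamma(\frac12)\big)$. By Stirling's formula, this is a $(C,C)$-approximation. The Krichevsky–Trofimov cost differs from $L_\phi$ by a function of the length alone, which we absorb into the weights.

**Step 4: Case 1.** Let $B$ be the Bayes factor of the uniform prior for the pair $(s,t)$. Put $M=t-s+1$, $y=\Sigma_{s:t}$ and $N=\Sigma_{1:t}$. By (6),
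$$B=\frac{\Pi_t}{\Pi_{s-1}\Pi_M}\cdot\frac{\binom tM}{\prod_o\binom{N_o}{y_o}} .$$
Under $\mathbb P_\theta$, the last fraction is $1/\mathbb P(y\mid N)$. Given $N$, the vector $y$ has at most $\min(\Pi_{s-1},\Pi_M)$ possible values. Hence
$$\mathbb E_\theta B\le\Pi_t/\Pi_{\lceil t/2\rceil}\le2^O.$$
Markov's inequality and a union bound show that the stated weights are $\delta$-safe.

For the delay, let $V$ be the statistic for $\phi(j)=j\log j$. The usual entropy bounds on binomial coefficients give, at $s=c$ and $M=d$,
$$\log B\ge V_{c,t}-\log(t+1)-\log\Pi_d .$$
Moreover,
$$\log\Pi_d\le O+O\log(1+d/O)\le O+O\log(4/\Delta)+d\Delta/4 .$$
By (15), with probability at least $1-\delta$ the pair fires once $d\Delta\ge C(O\log(4/\Delta)+b)$. ∎

## Appendix E. Analysis of the warm-started strategy

Write $(A)_j=A(A+1)\cdots(A+j-1)$. For $\kappa\in(0,1]$, put $\omega=\kappa-\log(1+\kappa)\le\kappa^2/2$.

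**Lemma 5.** For $A>0$ and $N\sim\mathrm{Poi}(\mu)$,
$$\Phi(\mu):=\log\mathbb E\,\frac{((1+\kappa)A)^N}{(A)_N}\le(A+1)\,\omega-\frac\kappa8\Big(\sqrt\mu-\sqrt{\kappa(A+1)}\Big)^2 .$$

*Proof.* Let $F_A(z)=\sum_jz^j/(j!\,(A)_j)$, so that $\Phi(\mu)=-\mu+\log F_A((1+\kappa)A\mu)$. Termwise differentiation gives $F_A'=F_{A+1}/A$ and $zF_A''+AF_A'=F_A$.

Since $(A)_j(A+2)_j\le(A+1)_j^2$, Cauchy–Schwarz gives $F_{A+1}^2\le F_AF_{A+2}$. Equivalently, $F_A''/F_A\ge\frac A{A+1}(F_A'/F_A)^2$. Insert this into the differential equation. With $v=\mu/(A+1)$, we obtain
$$v\,(1+\Phi')^2+(1+\Phi')\le1+\kappa .$$
Let $\varrho(v)$ be the positive root of $v\varrho^2+\varrho=1+\kappa$. Since $\Phi(0)=0$,
$$\Phi(\mu)\le(A+1)\int_0^v(\varrho(r)-1)\,dr .$$

On $[0,\kappa]$, the function $\varrho$ decreases from $1+\kappa$ to $1$. Integrating its inverse gives
$$\int_0^\kappa(\varrho(r)-1)\,dr=\int_1^{1+\kappa}\frac{1+\kappa-\varrho}{\varrho^2}\,d\varrho=\omega .$$
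Also $\varrho(r)-1=\frac{\kappa-r}{1+r(1+\varrho(r))}$ and $\varrho\le2$. So, whether $v$ is above or below $\kappa$,
$$\int_\kappa^v(\varrho(r)-1)\,dr\le-\frac{(v-\kappa)^2}{2(1+3\max(v,\kappa))}\le-\frac\kappa8\,\frac{(v-\kappa)^2}{v+\kappa}\le-\frac\kappa8(\sqrt v-\sqrt\kappa)^2 .$$
Adding the two integrals proves the lemma. ∎

### Proof of Theorem 3

**Step 1: False alarms.** Fix $(s,t,\alpha)$, and put $M=t-s+1$, $y=\Sigma_{s:t}$ and $\Sigma=\Sigma_{1:s-1}$. Write $B_{s,t,\alpha}=Q_1/Q_0$, where $Q_0=\prod_o(\Sigma_o+1)_{y_o}/(s-1+O)_M$. For fixed $y$, the multinomial theorem gives
$$\mathbb E_\theta\prod_o\frac{\theta_o^{y_o}}{(\Sigma_o+1)_{y_o}}=\sum_\Sigma(s-1)!\prod_o\frac{\theta_o^{\Sigma_o+y_o}}{(\Sigma_o+y_o)!}\le\frac1{(s)_M}.$$
Hence $\mathbb E_\theta[P_\theta(x_{s:t})/Q_0]\le e^{OM/(s-1)}$.

Given the past, $Q_1$ is a probability on windows, so $\mathbb E_\theta[Q_1/P_\theta(x_{s:t})]\le1$. By Cauchy–Schwarz and Markov's inequality,
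$$\mathbb P_\theta(\eta_{s,t}B_{s,t,\alpha}>1)\le\sqrt{\eta_{s,t}}\ \mathbb E_\theta\sqrt{B_{s,t,\alpha}}\le\delta t^{-4}.$$
There are at most $t^2$ choices of $(s,\alpha)$ at time $t\ge2$, so the detector is $\delta$-safe.

**Step 2: Choice of a forecaster.** Let $C_1$ be an absolute constant, fixed in Step 4. Let $\alpha$ be the least power of two that is at least $(160\,O+128C_1b)/\Delta$. Put
$$m=\Big\lceil\sqrt{128C_1b\,\alpha/\Delta}\,\Big\rceil\le\alpha,\qquad\kappa=m/\alpha,\qquad t=c+m-1,\qquad q=q^c .$$
The hypothesis on $c$ ensures $c\ge3\alpha^2$.

Lemma 4 with $\phi(j)=j\log j$ gives $(c-1)\,\mathrm{KL}(\hat\mu_{1:c-1}\|\theta)\le C(O+b)$ with probability at least $1-\delta/2$. Also $H^2(\hat\mu_{1:c-1},q)\le\|\hat\mu_{1:c-1}-q\|_1\le2O/(c-1)$. On this event $H(\theta,q)\le\sqrt\Delta/2$, and so $H^2(\theta',q)\ge\Delta/4$. We condition on such a past.

**Step 3: Removing the oldest forecaster.** Put $\alpha'=c-1+O$, $a_o=\alpha q_o$, $a'_o=\alpha'q_o$ and $y=\Sigma_{c:t}$. Then
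$$B_{c,t,\alpha}=\prod_{i=0}^{m-1}\frac{1+i/\alpha'}{1+i/\alpha}\ \prod_o\prod_{i=0}^{y_o-1}\frac{1+i/a_o}{1+i/a'_o}.$$
For $i<m$ we have $a'_o/a_o\ge3\alpha\ge a_o+1+i$. This implies
$$\frac{1+i/a_o}{1+i/a'_o}\ge1+\frac i{A_o},\qquad A_o=a_o+1 .$$
Comparison with an integral gives $\prod_{i<m}(1+i/\alpha)\le(1+\kappa)^me^{-\alpha\omega}$. Therefore
$$\frac1{B_{c,t,\alpha}}\le e^{-\alpha\omega}\prod_o\frac{((1+\kappa)A_o)^{y_o}}{(A_o)_{y_o}} .$$

**Step 4: Detection.** We have
$$
\begin{aligned}
\log\mathbb E\frac1{B_{c,t,\alpha}}
&\overset{(a)}\le\log(9m)+2O\omega-\frac\kappa8\sum_o\Big(\sqrt{m\theta'_o}-\sqrt{mq_o+2\kappa}\Big)^2\\
&\overset{(b)}\le\log(9m)+\frac54O\kappa^2-\frac{\kappa m}{16}H^2(\theta',q)\\
&\overset{(c)}\le\log(9m)-\frac{m^2\Delta}{128\,\alpha}\ \le\ \log(9m)-C_1b,
\end{aligned}
$$
where:

- (a) uses (3), Lemma 5 and $\sum_o(A_o+1)=\alpha+2O$;
- (b) uses $\omega\le\kappa^2/2$, and bounds each square below by $\frac m2(\sqrt{\theta'_o}-\sqrt{q_o})^2-2\kappa$;
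- (c) uses $H^2(\theta',q)\ge\Delta/4$ and $\alpha\ge160\,O/\Delta$.

Since $t\le2c$ and $Om\le\alpha^2\le c-1$, there is an absolute $C_1$ with $\log\big(18m/(\delta\,\eta_{c,t})\big)\le C_1b$. With this choice, Markov's inequality gives $\mathbb P(\eta_{c,t}B_{c,t,\alpha}\le1)\le\delta/2$. Thus $\tau<c+m$ with probability at least $1-\delta$, and $m\le C(\sqrt{Ob}+b)/\Delta$. ∎
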